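\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ise}{I^{\lambda}_{\mathrm{SECF}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{\textbf{Semi-Exact Control Functionals\\ Without the Gaussian Limit}}
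\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post-processing of Markov chain Monte Carlo output in high dimension is considered.
Semi-exact control functionals are exact on the image of the polynomials of degree $r$ under the Langevin Stein operator, a design motivated by the Bernstein--von Mises limit.
It is proved that no such limit is needed.
For every distantly dissipative target with bounded Hessian, this space approximates every integrand with square-integrable gradient to mean square error $O(1/r)$, with a constant that does not depend on the dimension.
For strongly log-concave targets, the Langevin asymptotic variance obeys the Gaussian bound with the exact constant.
Consequently, a regularised semi-exact control functional reduces both the Monte Carlo error and the bias of an unknown sampler with bounded density ratio, and any prescribed gain in the worst-case error needs an effective sample size that is only polynomial in the dimension.
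Lower bounds show that, in high dimension, both rates are optimal among all post-processing methods.
\end{abstract}

\section{Introduction}

We study the computation of expectations
\[
I(f)=\int f(x)p(x)\dd x ,
\]
where $p$ is a posterior density on $\R^d$ whose score $\nabla\log p$ can be evaluated, and where $d$ may be large.
Given states $x^{(1)},\dots,x^{(n)}$ of a Markov chain, the default estimator is the average of the values $f(x^{(i)})$.
Its error consists of a fluctuation of order $n^{-1/2}$ and, if the chain targets an approximation $q$ of $p$, a bias that does not decrease with $n$.

Both errors can be attacked with the Langevin Stein operator $\cL$, which produces functions that integrate to zero under $p$.
\citet{Assaraf1999} and \citet{Mira2013} regress $f$ on the space
\[
\cF=\mathrm{span}\{1\}\oplus\cL\cP^r ,
\]
where $\cP^r$ is spanned by the monomials of degrees $1,\dots,r$.
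\citet{Oates2017} use a reproducing kernel Hilbert space in place of $\cP^r$.
The \emph{semi-exact control functional} of \citet{South2022} combines the two in the manner of \citet{Sard1949}: it is exact on $\cF$ and uses a kernel for what remains.
Those authors show that $\cF$ consists of all polynomials of degree at most $r$ when $p$ is Gaussian, and they suggest that this property makes the method robust in a much wider range of problems.
Their experiments include a logistic regression with $61$ parameters and $208$ observations.

Existing theory does not explain why $\cF$ should be a good space in such a problem.
Convergence rates for control functionals \citep{Oates2019,Barp2022} are proved in fixed dimension and deteriorate as $d$ grows.
\citet{Portier2019} express the error of least squares control variates through the distance from $f$ to their span, which leaves that distance to be bounded.
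The bias-correction theorem of \citet{South2022} assumes that $f$ lies in the sum of $\cF$ and the kernel space, which is hard to verify.
Expansions around the Gaussian limit now reach all orders, but they need $d$ to be small relative to the number of data \citep{Katsevich2026}.

The closest dimension-free result is the recent Jackson inequality of \citet{Bizeul2027}, which states that polynomials approximate at the Gaussian rate under every strongly log-concave measure.
Polynomials are not control variates, however, because their integrals are unknown.
To approximate $f$ from $\cF$ one must approximate the solution of the Poisson equation together with two of its derivatives.
The distinction matters: the Bizeul--Klartag inequality becomes false, whatever its constant, when the polynomials are replaced by $\cF$ (Proposition~\ref{prop:steep}).

In this paper we prove that a bound on the Hessian of $\log p$ restores the Gaussian rate for $\cF$, and that log-concavity can then be weakened to distant dissipativity, which allows multimodal targets.
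For example, if $\Id\preceq-\nabla^2\log p\preceq\kappa\,\Id$ then, for all $d$ and $r$,
\[
\min_{\phi\in\cP^r}\Var_p(f-\cL\phi)\le\frac{\kappa+1}{r+1}\int|\nabla f|^2p\dd x .
\]
For the asymptotic variance of the Langevin diffusion, the constant does not involve $\kappa$ and the standard Gaussian is exactly the worst case.
We then show that a regularised semi-exact control functional, applied to $n$ independent draws from an unknown $q$ with $p/q$ bounded above and below, has error of order
\begin{equation}\label{eq:introrate}
\|\nabla f\|_{L^2(p)}\left(\frac{1}{\sqrt{n\rho}}+\frac{\|\nabla(p/q)\|_{L^2(p)}}{\rho}\right),
\qquad
\rho=\rho(n,d)=1+\frac{\log n}{\log(2+d/\log n)} .
\end{equation}
The same holds for Markov chains, with $n$ replaced by an effective sample size.
No post-processing method improves the first term in any dimension, or the second when $d\gtrsim\log n$.

Our approach comes from the study of the heat flow.
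\citet{Klartag2023} showed that a Rayleigh quotient is monotone when a log-concave measure is convolved with a Gaussian.
Comparing this monotonicity with the behaviour at large noise is the route to the Jackson inequality \citep{Bizeul2027}; see also Theorem~40 of \citet{Score2026}.
We use the same strategy, with the transport map of \citet{Kim2012} and a curvature estimate of \citet{Conforti2024}.
The new ingredient is the control of two further quotients, which involve the second and third powers of $\cL^{-1}$ and whose derivatives contain curvature terms of no definite sign.

Section~\ref{sec:methods} describes the setting and the estimator and states the main approximation theorem.
Section~\ref{sec:examples} examines that theorem on examples.
Section~\ref{sec:theory} gives the finite sample bound and the lower bounds, and Section~\ref{sec:discussion} discusses what remains open.
Proofs are in the Supplementary Material.

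\section{Methods}\label{sec:methods}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(p)$.
The space $H^1(p)$ consists of the $f\in L^2(p)$ with a weak gradient in $L^2(p)$.
We set $\|\nabla f\|=\infty$ if $f\notin H^1(p)$.

\subsection{Dissipative Targets and the Stein Operator}

Let $U=-\log p$. The following is assumed throughout.
\begin{enumerate}
\item[A1.] The function $U$ is twice continuously differentiable, and there are $\kappa\ge1$ and $R\ge0$ such that $-\kappa\,\Id\preceq\nabla^2U\preceq\kappa\,\Id$ and
\[
\{\nabla U(x)-\nabla U(y)\}\cdot(x-y)\ge|x-y|^2\qquad\text{whenever }|x-y|\ge R .
\]
\end{enumerate}
Up to a rescaling of $x$, these are the distantly dissipative targets with Lipschitz score that are standard in work on Stein discrepancies \citep{Gorham2017}.
The case $R=0$ is strong log-concavity.
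Put $\ell=0$ if $R=0$, and otherwise let $\ell>0$ solve
\begin{equation}\label{eq:ell}
2\ell^{1/2}\tanh(R\ell^{1/2}/2)=(\kappa+1)R ,
\end{equation}
in which case $\ell\ge\kappa+1$.
In both cases put $M=e^{\ell}$.

The Stein operator $\cL g=\Delta g-\nabla U\cdot\nabla g$ satisfies $\ip{\cL g}{h}=-\ip{\nabla g}{\nabla h}$, and we identify it with the self-adjoint operator defined by this form on $H^1(p)$.
Under A1, $p$ has Gaussian tails and $\nabla U$ grows at most linearly.
Hence every polynomial $\phi$ is in the domain of $\cL$ and $I(\cL\phi)=0$.
Also $\cL$ is injective on $\cP^r$, so that $\cF$ has dimension $m=\binom{d+r}{r}$.

On functions with mean zero, $-\cL$ has a bounded inverse $G$ (Lemma~\ref{lem:forms}).
Time averages of $f$ along the Langevin diffusion generated by $\cL$ have asymptotic variance
\[
\sigma_{\cL}(f)^2=2\ip{\bar f}{G\bar f},\qquad\bar f=f-I(f),
\]
as shown by \citet{Bhattacharya1982}.
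There are thus two natural criteria for $\phi$.
\citet{Brosse2019} minimise $\sigma_{\cL}(f-\cL\phi)^2$, whereas least squares targets
\[
E_r(f)^2=\min_{h\in\cF}\|f-h\|^2=\min_{\phi\in\cP^r}\Var_p(f-\cL\phi).
\]
The second criterion does not refer to a sampler.

\subsection{The Regularised Estimator}

Let $k_0$ be a continuous positive semi-definite kernel, with reproducing kernel Hilbert space $\cH$, such that
\[
\int k_0(x,y)p(x)\dd x=0\quad\text{for all }y,\qquad\int k_0(x,x)^2p(x)\dd x\le1 .
\]
Then $I(g)=0$ for all $g\in\cH$.
After multiplication by a constant, the Stein kernels used by \citet{South2022} satisfy these conditions under A1.
For $\lambda>0$, let $(\hat h,\hat g)\in\cF\times\cH$ minimise
\begin{equation}\label{eq:ridge}
\frac1n\sum_{i=1}^n\{f(x^{(i)})-h(x^{(i)})-g(x^{(i)})\}^2+\lambda\|g\|_{\cH}^2 ,
\end{equation}
and define $\Ise(f)=I(\hat h)$.

To compute it, let $\mathbf{P}$ be the $n\times m$ matrix of the values at the nodes of $1$ and of $\cL\phi$, for the monomials $\phi\in\cP^r$.
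Let $\mathbf{K}_0$ be the kernel matrix and $\mathbf{f}$ the vector of values of $f$.
If $\mathbf{P}$ has rank $m$, the minimiser is unique and
\[
\Ise(f)=\mathbf{e}_1^\top(\mathbf{P}^\top\mathbf{K}_\lambda^{-1}\mathbf{P})^{-1}\mathbf{P}^\top\mathbf{K}_\lambda^{-1}\mathbf{f},
\qquad\mathbf{K}_\lambda=\mathbf{K}_0+n\lambda\,\Id .
\]
This rule is exact on $\cF$.
Setting $\lambda=0$ gives the estimator of \citet{South2022}, and setting $k_0=0$ gives the least squares estimator of \citet{Assaraf1999} and \citet{Mira2013}.

\subsection{Approximation Away From the Bernstein--von Mises Limit}

Our main result bounds both criteria, for every degree and in every dimension.

\begin{theorem}\label{thm:main}
Assume A1. For every integer $r\ge0$ and every $f\in L^2(p)$,
\begin{align}
\min_{\phi\in\cP^r}\sigma_{\cL}(f-\cL\phi)^2&\le\frac{2c_1}{r+1}\Var_p(f),\label{eq:mainA}\\
\min_{\phi\in\cP^r}\Var_p(f-\cL\phi)&\le\frac{c_2}{r+1}\|\nabla f\|^2 .\label{eq:mainB}
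\end{align}
If $R=0$, the constants are
\[
c_1=1,\qquad c_2=\tfrac14\big(\sqrt{\kappa-1}+\sqrt{\kappa+3}\big)^2\le\kappa+1 .
\]
If $R>0$, they are $c_1=M(1+3\ell M)$ and $c_2=M(1+3\ell M)^3$.
\end{theorem}

\noindent Appendices~\ref{app:flow} and~\ref{app:main} contain the proof.
Inequality \eqref{eq:mainA} needs no smoothness of $f$, so it covers posterior probabilities.
For $R=0$ its first two cases are known: $r=0$ is the Poincar\'e inequality, and $r=1$ is dual to the inequality of \citet{Cordero2004}, which states that $\Var_p(u)\le\frac12\|\nabla u\|^2$ when $I(\nabla u)=0$.

The gain from the degree multiplies any gain from approximate normality.
Indeed, $E_r$ is unchanged by adding $\cL(v\cdot x)=-v\cdot\nabla U$ when $r\ge1$.
For a posterior mean, $f(x)=a\cdot x$, inequality \eqref{eq:mainB} therefore gives
\[
E_r(f)^2\le\frac{c_2}{r+1}\min_{v\in\R^d}\|a-(\nabla^2U)v\|^2 ,
\]
and the last factor vanishes when $p$ is Gaussian.

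\section{Analytical Assessment}\label{sec:examples}

\subsection{Gaussian Illustration}

Let $p$ be standard normal, so that $c_1=c_2=1$, and let $f$ be a Hermite polynomial of degree $r+1$.
Then $-\cL f=(r+1)f$, and $f$ is orthogonal to $\cF$.
Both minima in Theorem~\ref{thm:main} are attained at $\phi=0$, and both inequalities are equalities.
The rate $1/(r+1)$ therefore cannot be improved, and among targets with $R=0$ the standard Gaussian is least favourable for \eqref{eq:mainA}.

\subsection{Regression and Mixture Examples}

Consider logistic regression with design matrix $\mathbf{X}$, parametrised so that the Gaussian prior is standard.
Then A1 holds with $R=0$ and $\kappa=1+\|\mathbf{X}\|_{\mathrm{op}}^2/4$.
Thus \eqref{eq:mainA} holds with $c_1=1$ for every dataset, including separable datasets and those with more parameters than observations.

For a multimodal example, take any mixture of the laws $\mathcal{N}(\mu,\frac12\Id)$ whose means lie in a set of diameter $a$.
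Here $\nabla U(x)=2\{x-\E(\mu\mid x)\}$ and $\nabla^2U(x)=2\,\Id-4\,\mathrm{Cov}(\mu\mid x)$.
So A1 holds with $R=2a$ and $\kappa=\max(2,a^2)$, whatever the dimension and the number of components.

\subsection{Steep Boundary Example}

The constant in \eqref{eq:mainB} must depend on $\kappa$, even when $R=0$ and $f$ is linear.

\begin{proposition}\label{prop:steep}
There is $c>0$ with the following property.
For every $r$ there is a density on $\R^2$, satisfying A1 with $R=0$ and some $\kappa$, for which $f(x)=x_1$ has $E_r(f)\ge c$.
\end{proposition}

\noindent The construction, in Appendix~\ref{app:steep}, is a Gaussian with a steep convex penalty.
It indicates that polynomial control variates can be ineffective for nearly constrained posteriors.

\section{Theoretical Properties of the Estimator}\label{sec:theory}

The nodes are subject to two conditions.
\begin{enumerate}
\item[A2.] Each $x^{(i)}$ has density $q$, where $B^{-1}\le p/q\le B$ for some $B\ge1$.
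\item[A3.] For some $\nu>1$ and all $g\in L^2(q)$, the variance of $n^{-1}\sum_ig(x^{(i)})$ is at most $\Var_q(g)/\nu$.
\end{enumerate}
Independent draws satisfy A3 with $\nu=n$, and a stationary reversible chain with spectral gap $\gamma\le1$ satisfies it with $\nu=n\gamma/2$.
The density $q$ is never evaluated by the estimator.

\subsection{Finite Sample Error and Bias Correction}

Define the penalised approximation error by
\[
D_\lambda(f)^2=\min_{h\in\cF,\,g\in\cH}\ \|f-h-g\|_{L^2(q)}^2+\lambda\|g\|_{\cH}^2 .
\]
As in \citet{South2022}, let $|f|_{k_0,\cF}$ be the infimum of $\|g\|_{\cH}$ over decompositions $f=h+g$ with $h\in\cF$.
Theorem~\ref{thm:main} and A2 give
\begin{equation}\label{eq:both}
D_\lambda(f)^2\le\min\Big\{\frac{Bc_2}{r+1}\|\nabla f\|^2,\ \lambda|f|_{k_0,\cF}^2\Big\}.
\end{equation}
The estimator attains the better of these polynomial and kernel bounds.

\begin{theorem}\label{thm:finite}
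Assume A1--A3. Let $f\in L^2(p)$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:size}
\nu\ge\delta^{-4}\big\{8B(1+\lambda^{-1/2})\,m^{1/2}e^{2M\kappa r}\big\}^{12}.
\end{equation}
With probability at least $1-\delta$, the minimiser of \eqref{eq:ridge} is unique and
\[
|\Ise(f)-I(f)|\le\frac4\delta\,D_\lambda(f)\Big\{\frac{B}{\sqrt\nu}+D_\lambda(p/q)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
There are constants $c_0=c_0(\kappa,R)>0$, $C=C(\kappa,R,B)$ and $\nu_0=\nu_0(B,\delta)$ for which the following holds under A1--A3, in every dimension.
Let $\nu\ge\nu_0$, let $\rho=\rho(\nu,d)$ be as in \eqref{eq:introrate}, and take $r=\lfloor c_0(\rho-1)\rfloor$ and any $\lambda\ge\nu^{-1/12}$.
Then, for $f\in H^1(p)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
|\Ise(f)-I(f)|\le\frac C\delta\,\|\nabla f\|\Big(\frac1{\sqrt{\nu\rho}}+\frac{\|\nabla(p/q)\|}{\rho}\Big).
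\end{equation}
\end{corollary}

\noindent Both statements are proved in Appendix~\ref{app:finite}.
The same nodes are used for fitting and for integration.
The product form of the bias is an instance of double robustness, which \citet{Lam2023} brought to Stein kernel methods.
For fixed $r$ and $\lambda$, condition \eqref{eq:size} is polynomial in $d$.
We have not tried to optimise its exponents.

Theorem~\ref{thm:main} also gives an error bound for arbitrary data-dependent weights $w_i$ that are exact on $\cF$, including the interpolating weights with $\lambda=0$.
The error of such a rule is $\sum_iw_i\varepsilon(x^{(i)})$, where $\varepsilon$ is the residual of $f$ after projection on $\cF$ in $L^2(p)$.
By the Cauchy--Schwarz and Markov inequalities, under A1--A2 and with probability at least $1-\delta$,
\[
\Big|\sum_iw_if(x^{(i)})-I(f)\Big|^2\le\Big(n\sum_iw_i^2\Big)\frac{Bc_2\|\nabla f\|^2}{\delta(r+1)} .
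\]
This is conservative, but it does not require $|f|_{k_0,\cF}$ to be finite.

\subsection{Optimality of the Estimator}

By a \emph{post-processing method} we mean any measurable function $\hat I$ of the pairs $(x^{(i)},f(x^{(i)}))$, $i=1,\dots,n$.
It may use complete knowledge of $p$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds.
Let $p$ be standard normal on $\R^d$, let $n\ge2$ nodes be drawn independently from $q$, let $\rho=\rho(n,d)$, and let $\hat I$ be a post-processing method.
\begin{enumerate}
\item[(i)] For $q=p$, there is an $f$ with $\|\nabla f\|\le1$ such that $|\hat I-I(f)|\ge c(n\rho)^{-1/2}$ with probability at least $1/4$.
\item[(ii)] If $d\ge C\log n$ and $0<b\le1$, there are $f$ and $q$ with $\|\nabla f\|\le1$, $1/3\le p/q\le3$ and $\|\nabla(p/q)\|\le b$ such that $|\hat I-I(f)|\ge cb/\rho$ with probability at least $1/4$.
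\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{app:lower} for the proof.
Up to constants, \eqref{eq:rate} is therefore the minimax rate for independent nodes, in every dimension when $q=p$ and for $d\ge C\log n$ otherwise.
In this sense, an un-normalised dissipative target is no harder for post-processing than a known Gaussian.

\section{Discussion}\label{sec:discussion}

Exactness on $\cF$ was introduced because $\cF$ is a polynomial space in the Gaussian limit.
We have shown that $\cF$ keeps its Gaussian approximation rate over the whole dissipative class, uniformly in the dimension.
This is enough for optimal variance reduction and optimal bias correction.
The gain in \eqref{eq:rate} is only logarithmic in the sample size, and by Theorem~\ref{thm:lower} a larger gain requires more than one derivative of the integrand or some other structure.

Several questions are left open.
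We do not know the true order of $c_2$ in $\kappa$.
The threshold \eqref{eq:size} is too large to guide the choice of $r$ in practice.
Theorem~\ref{thm:finite} needs $\lambda>0$, so it does not establish the rate for the interpolating estimator.
Finally, A2 is restrictive for unadjusted samplers, and it would be useful to replace it by a moment condition on $p/q$.

\newpage
\appendix
\section*{Supplementary Material}

\section{The Ornstein--Uhlenbeck Flow}\label{app:flow}

This appendix deforms $p$ into the standard Gaussian and represents the deformation on the fixed space $L^2(p)$.
A dot denotes a derivative in $t$.

Put $W=U-|x|^2/2$ and $F=e^{-W}$.
By A1, $W(x)\ge-C(1+|x|)$, so $F$ and its first two derivatives grow at most exponentially.
Let $Z$ be standard normal on $\R^d$, and put
\[
s_t^2=1-e^{-2t},\qquad(\sP_tg)(y)=\E\,g(e^{-t}y+s_tZ).
\]
If $X\sim p$ is independent of $Z$, then $e^{-t}X+s_tZ$ has density $p_t(y)=e^{-|y|^2/2}(\sP_tF)(y)$.
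Let $\cL_t$ be the Stein operator of $p_t$, and define
\[
b_t=-\nabla\log\sP_tF,\qquad K_t=\nabla b_t=-\nabla^2\log p_t-\Id .
\]
The functions $p_t$, $b_t$ and $K_t$ are jointly continuous on $[0,\infty)\times\R^d$ and smooth for $t>0$.
From $\partial_t\sP_tg=(\Delta-y\cdot\nabla)\sP_tg$ we obtain
\begin{equation}\label{eq:continuity}
\partial_tp_t=-\nabla\cdot(p_tb_t).
\end{equation}

\begin{lemma}\label{lem:curv}
For all $t\ge0$, $\ -\ell e^{-2t}\,\Id\preceq K_t\preceq(\kappa-1)e^{-2t}\,\Id$.
\end{lemma}

\begin{proof}
Let $W_s(x)=-\log\E\,e^{-W(x+sZ)}$, so that $K_t(y)=e^{-2t}(\nabla^2W_{s_t})(e^{-t}y)$.
Differentiating twice shows that $\nabla^2W_s$ is a weighted average of $\nabla^2W$ minus a covariance matrix.
This gives the upper bound.
If $R=0$, then $W$ is convex, and so is $W_s$ by Pr\'ekopa's theorem.

If $R>0$, put $\tau(a)=2\ell^{1/2}\tanh(a\ell^{1/2}/2)$.
Theorem~2.1 of \citet{Conforti2024} states that, if a $C^1$ function $W$ satisfies
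\[
\{\nabla W(x)-\nabla W(y)\}\cdot(x-y)\ge-|x-y|\,\tau(|x-y|)\qquad\text{for all }x,y,
\]
then so does every $W_s$.
The hypothesis holds for $|x-y|\ge R$ by A1.
It holds for $|x-y|\le R$ because $\nabla^2W\succeq-(\kappa+1)\Id$, while $\tau(a)\ge(\kappa+1)a$ on $[0,R]$ by concavity and \eqref{eq:ell}.
Since $\tau(a)\le\ell a$, the conclusion implies $\nabla^2W_s\succeq-\ell\,\Id$.
\end{proof}

Following \citet{Kim2012}, let $T_t$ solve $\dot T_t=b_t\circ T_t$ with $T_0(x)=x$.
By Lemma~\ref{lem:curv}, $T_t$ is a bi-Lipschitz $C^1$ diffeomorphism.
By \eqref{eq:continuity}, $(p_t\circ T_t)\det\nabla T_t$ is constant in $t$, so $T_t$ pushes $p$ forward to $p_t$.
Thus $g\mapsto g\circ T_t$ is unitary from $L^2(p_t)$ to $L^2(p)$ and maps $H^1(p_t)$ onto $H^1(p)$.

Let $J_t$ be the inverse transpose of the Jacobian matrix of $T_t$.
Then $\dot J_t=-(K_t\circ T_t)J_t$, and $(\nabla g)\circ T_t=J_t\nabla(g\circ T_t)$.
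On $H^1(p)$ define
\[
\cE_t(u,v)=\ip{J_t\nabla u}{J_t\nabla v},\qquad
\cK_t(u,v)=\ip{J_t\nabla u}{(K_t\circ T_t)J_t\nabla v},
\]
and abbreviate $\cE_t(u)=\cE_t(u,u)$ and $\cK_t(u)=\cK_t(u,u)$.
Dominated convergence and Lemma~\ref{lem:curv} give
\begin{equation}\label{eq:forms}
\dot\cE_t=-2\cK_t,\qquad-\ell e^{-2t}\cE_t(u)\le\cK_t(u)\le(\kappa-1)e^{-2t}\cE_t(u).
\end{equation}
Let $L_0^2$ be the subspace of $L^2(p)$ with mean zero, and let $\cA_t$ be the self-adjoint operator on $L_0^2$ defined by $\cE_t$.
It is the image of $-\cL_t$ under the unitary map above.

\begin{lemma}\label{lem:forms}
\begin{enumerate}
\item[(i)] For $t\ge0$ and $u\in H^1(p)$, we have $\Var_p(u)\le M\cE_t(u)$ and $\Ent_p(u^2)\le2M\cE_t(u)$, where $\Ent_p(v)=I(v\log v)-I(v)\log I(v)$. Hence $G_t=\cA_t^{-1}$ exists and $0\preceq G_t\preceq M\,\Id$.
\item[(ii)] For $t>0$ and $u$ in the domain of $\cA_t$, we have $\cK_t(u)\le\|\cA_tu\|^2-\cE_t(u)$.
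\item[(iii)] The map $t\mapsto G_t$ is strongly differentiable on $[0,\infty)$, and $\ip{\dot G_tu}{v}=2\cK_t(G_tu,G_tv)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the transport argument of \citet{Kim2012} and \citet{Mikulincer2023}.
By \eqref{eq:forms}, $\cE_{t'}(u)\le M\cE_t(u)$ for $t'\ge t$.
For large $t'$ we have $-\nabla^2\log p_{t'}\succeq\alpha\,\Id$ with $\alpha=1-\ell e^{-2t'}>0$.
The Bakry--\'Emery criterion \citep[Corollaries~4.8.2 and~5.7.2]{Bakry2014} then gives $\Var_p(u)\le\cE_{t'}(u)/\alpha$ and $\Ent_p(u^2)\le2\cE_{t'}(u)/\alpha$.
Let $t'\to\infty$.

(ii) For $g\in C_c^\infty$, the integrated Bochner formula reads
\[
\int(\cL_tg)^2p_t=\int\big\{|\nabla^2g|^2+\nabla g^\top(\Id+K_t)\nabla g\big\}p_t .
\]
Drop the first term on the right.
The resulting inequality extends to the whole domain, because $C_c^\infty$ is a core for $\cL_t$ \citep[Corollary~3.2.2]{Bakry2014} and $K_t$ is bounded.

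(iii) Give $V=H^1(p)\cap L_0^2$ the inner product $\cE_0$, under which it is complete by (i).
Define $\Theta_t$ on $V$ by $\cE_0(\Theta_tu,v)=\cE_t(u,v)$.
Then $\nabla\Theta_tu$ is the orthogonal projection of $J_t^\top J_t\nabla u$ on the gradients of elements of $V$.
The matrices $J_t$, $J_t^{-1}$ and $\dot J_t$ are bounded uniformly in $x$, locally uniformly in $t$.
So $\Theta_t$ is locally Lipschitz in norm, has a locally bounded inverse, and is strongly differentiable by dominated convergence.
Now $G_t=\Theta_t^{-1}G_0$ and $\Theta_{t'}^{-1}-\Theta_t^{-1}=-\Theta_{t'}^{-1}(\Theta_{t'}-\Theta_t)\Theta_t^{-1}$, whence $\dot G_t=-\Theta_t^{-1}\dot\Theta_tG_t$ strongly.
Finally,
\[
\ip{\dot G_tu}{v}=\cE_t(\dot G_tu,G_tv)=-\cE_0(\dot\Theta_tG_tu,G_tv)=2\cK_t(G_tu,G_tv).\qedhere
\]
\end{proof}

The next lemma converts orthogonality to polynomials into a rate of decay.

\begin{lemma}\label{lem:decay}
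Let $h\in C_c^\infty$ be non-zero and orthogonal in $L^2(p)$ to all polynomials of degree at most $r$.
Put $h_t=\sP_t(hF)/\sP_tF$ and $u(t)=h_t\circ T_t$.
Then $u\colon[0,\infty)\to L_0^2$ is continuous and never zero, $u(0)=h$, and $\dot u=-\cA_tu$ for $t>0$.
Moreover, $\|u(t)\|=O(e^{-(r+1)t})$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $h$, $p$, $r$ and $d$.
The function $h_tp_t$ is a dilation of $hp$ convolved with a Gaussian, so it has integral zero and a non-zero Fourier transform.
Continuity of $u$ follows by bounded convergence.

For $t>0$ we have $h_t(y)=\int h\dd\pi_{t,y}$, where
\[
\pi_{t,y}(\mathrm{d}x)\propto\omega_{t,y}(e^{-t}x)\,p(x)\dd x,\qquad
\omega_{t,y}(z)=\exp\Big(\frac{2z\cdot y-|z|^2}{2s_t^2}\Big).
\]
This is an exponential family with natural parameter $e^{-t}s_t^{-2}y$, and
\[
K_t(y)=e^{-2t}\{s_t^{-2}\,\Id-s_t^{-4}\,\mathrm{Cov}(\pi_{t,y})\}.
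\]
Lemma~\ref{lem:curv} therefore gives $\mathrm{Cov}(\pi_{t,y})\preceq(1+\ell)\Id$.
If $\bar x$ is the mean of $\pi_{t,y}$, then
\[
\nabla^jh_t(y)=(e^{-t}s_t^{-2})^j\int\{h(x)-h_t(y)\}(x-\bar x)^{\otimes j}\,\pi_{t,y}(\mathrm{d}x),\qquad j=1,2 .
\]
These derivatives are bounded uniformly in $y$, locally uniformly in $t>0$.
Hence $h_t$ is in the domain of $\cL_t$, and $|(\cL_th_t)(T_t(x))|\le C(1+|x|)$ locally uniformly in $t>0$.
The quotient rule gives $\partial_th_t=\cL_th_t-b_t\cdot\nabla h_t$, so $\partial_t(h_t\circ T_t)=(\cL_th_t)\circ T_t$ pointwise.
By dominated convergence, $\dot u=-\cA_tu$ in $L^2(p)$.

Let $t\ge1$ and expand $\omega_{t,y}$ about $z=0$ to order $r$.
Evaluated at $z=e^{-t}x$, the Taylor polynomial integrates to zero against $hp$.
On the support of $h$ the remainder is at most $Ce^{-(r+1)t}e^{C|y|}$.
Restricting to the unit ball shows that the normalising constant of $\pi_{t,y}$ is at least $C^{-1}e^{-C|y|}$.
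So, with a larger $C$, $|h_t(y)|\le Ce^{-(r+1)t}e^{C|y|}$.
The last claim follows because $\int e^{2C|y|}p_t(y)\dd y\le\E\,e^{2C(|X|+|Z|)}<\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first prove a dual statement. Recall that $G=G_0$.

\begin{proposition}\label{prop:dual}
Let $h\in L^2(p)$ be orthogonal to all polynomials of degree at most $r$. Then
\[
\ip{h}{G^2h}\le\frac{c_1}{r+1}\ip{h}{Gh},\qquad
\ip{h}{G^3h}\le\frac{c_2}{r+1}\ip{h}{G^2h}.
\]
\end{proposition}

\begin{proof}
A dense subspace of a Hilbert space meets every closed subspace of finite codimension in a dense subset of the latter.
Since $G$ is bounded, we may assume that $h\in C_c^\infty$ and $h\ne0$.
With $u=u(t)$ from Lemma~\ref{lem:decay}, define for $t>0$
\[
u_j=G_t^ju,\qquad N_j=\ip{u}{G_t^ju},\qquad N_{-1}=\cE_t(u),\qquad S_j=N_j/N_{j-1}.
\]
We drop the subscript $t$.
The spectral theorem and the Cauchy--Schwarz inequality give
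\begin{equation}\label{eq:basic}
\cE(u_j)=N_{2j-1},\qquad0<S_0\le S_1\le S_2\le S_3\le M .
\end{equation}
By Lemmas~\ref{lem:forms}(iii) and~\ref{lem:decay}, for $j\ge0$,
\begin{equation}\label{eq:Ndot}
\tfrac12\dot N_j=-N_{j-1}+\sum_{i=1}^j\cK(u_i,u_{j+1-i}),\qquad N_j(t)=O(e^{-2(r+1)t}).
\end{equation}
These $N_j$ are continuous at $t=0$.
It therefore suffices to show that $S_2\le c_1/(r+1)$ and $S_3\le c_2/(r+1)$ for all $t>0$.

We will use the following barrier principle.
Suppose that $S$ is bounded and differentiable on $(0,\infty)$, and that $\dot S\ge\varphi(S)$ whenever $S>s_*$, where $\varphi$ is positive and non-decreasing on $(s_*,\infty)$.
Then $S\le s_*$, since otherwise $S$ would grow at least linearly from some time onwards.

\medskip\noindent\emph{Step 1: $S_1\le M/(r+1)$.}
For $R=0$ this is the dual form of the Bizeul--Klartag inequality.
By \eqref{eq:forms}, \eqref{eq:basic} and \eqref{eq:Ndot},
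\[
\frac{\dot S_1}{2S_1}=\frac1{S_0}-\frac1{S_1}+\frac{\cK(u_1)}{N_1}\ge-\ell e^{-2t}.
\]
So $S_1(t)\ge S_1(t_0)/M$ for $t\ge t_0>0$, and for such $t$,
\[
\frac{\dot N_1}{2N_1}\ge-\frac{M}{S_1(t_0)}-\ell e^{-2t}.
\]
Integrating and comparing with the decay in \eqref{eq:Ndot} gives $M/S_1(t_0)\ge r+1$.

\medskip\noindent\emph{Step 2: $S_2\le c_1/(r+1)$.}
From \eqref{eq:Ndot},
\begin{equation}\label{eq:S2}
\tfrac12\dot S_2=\frac{S_2}{S_1}-1+\frac{2\cK(u_1,u_2)-S_2\,\cK(u_1)}{N_1}.
\end{equation}

Suppose that $R>0$.
Since $\ell\ge\kappa-1$, \eqref{eq:forms} gives
\begin{equation}\label{eq:Kbound}
|\cK(v,w)|\le\ell\,\cE(v)^{1/2}\cE(w)^{1/2}.
\end{equation}
As $N_3\le M^2N_1$, the last term of \eqref{eq:S2} is at least $-3\ell M$.
With Step~1, this gives $\frac12\dot S_2\ge(r+1)S_2/M-(1+3\ell M)$, and the barrier principle proves the claim.

Suppose that $R=0$, so that $M=1$ and $\cK$ is positive semi-definite.
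Put $\xi=u_2-S_2u_1$. Then
\begin{align*}
\|\cA\xi\|^2&=N_2-2S_2N_1+S_2^2N_0=N_2(S_2/S_1-1),\\
\cK(u_2)-\cK(\xi)&=S_2\{2\cK(u_1,u_2)-S_2\,\cK(u_1)\}.
\end{align*}
Multiplying \eqref{eq:S2} by $N_2=S_2N_1$ and using Lemma~\ref{lem:forms}(ii), we find
\[
\tfrac12N_2\dot S_2=\{\|\cA\xi\|^2-\cK(\xi)\}+\cK(u_2)\ge0 .
\]
Thus $S_2$ is non-decreasing.
Also $|\cK(u_1,u_2)|\le(\kappa-1)e^{-2t}N_1$.
Hence, for $t\ge t_0>0$,
\[
\frac{\dot N_2}{2N_2}\ge-\frac{1+2(\kappa-1)e^{-2t}}{S_2(t_0)} .
\]
Comparison with the decay in \eqref{eq:Ndot} gives $1/S_2(t_0)\ge r+1$.

\medskip\noindent\emph{Step 3: $S_3\le c_2/(r+1)$.}
Put $\zeta=u_3-S_3u_2$ and
\[
z=(S_3/S_2)^{1/2}=(N_1N_3)^{1/2}/N_2\ge1 .
\]
From \eqref{eq:Ndot},
\begin{equation}\label{eq:S3}
\tfrac12\dot S_3=z^2-1+\frac{2\cK(u_1,\zeta)+\cK(u_2)}{N_2}.
\end{equation}
We claim that the last term is at least $-az$, where $a=3\ell M$ if $R>0$ and $a=(\kappa-1)^{1/2}$ if $R=0$.

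Let $R>0$.
The operator $G_t-S_3$ has norm at most $M$ and commutes with $\cA$, so $\cE(\zeta)\le M^2N_3$.
By \eqref{eq:Kbound}, $2|\cK(u_1,\zeta)|\le2\ell MzN_2$ and $|\cK(u_2)|\le\ell N_3\le\ell MzN_2$, as claimed.

Let $R=0$.
For real $S$ and $x\ge0$,
\[
x/4-S(x-S)-(x-S)^2(1-x)=x(x-S-\tfrac12)^2\ge0 .
\]
Since $\cA\zeta=(G_t-S_3)u_1$, Lemma~\ref{lem:forms}(ii) and the spectral theorem give
\[
\cK(\zeta)\le\ip{u_1}{(G_t-S_3)^2(1-G_t)u_1}\le N_3/4-S_3(N_3-S_3N_2)=N_3/4 .
\]
Moreover $\cK(u_1)\le(\kappa-1)N_1$.
The Cauchy--Schwarz inequality for $\cK$ now gives $2|\cK(u_1,\zeta)|\le(\kappa-1)^{1/2}zN_2$.
As $\cK(u_2)\ge0$, the claim follows.

In both cases, \eqref{eq:S3} and Step~2 give
\[
\tfrac12\dot S_3\ge z^2-az-1,\qquad z^2\ge(r+1)S_3/c_1 .
\]
The quadratic is positive and increasing to the right of its root $z_*=\{a+(a^2+4)^{1/2}\}/2$.
By the barrier principle, $S_3\le c_1z_*^2/(r+1)$.
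If $R=0$, then $c_1z_*^2=c_2$.
If $R>0$, then $c_1z_*^2\le c_1(1+a)^2=c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\phi$ attain the minimum in \eqref{eq:mainA}, and put $h=\bar f-\cL\phi$.
Optimality means that $0=\ip{Gh}{\cL\psi}=-\ip{h}{\psi}$ for all $\psi\in\cP^r$.
Also $I(h)=0$, so Proposition~\ref{prop:dual} applies and
\[
\ip{h}{Gh}^2=\ip{\bar f}{Gh}^2\le\Var_p(f)\ip{h}{G^2h}\le\Var_p(f)\frac{c_1}{r+1}\ip{h}{Gh}.
\]
This proves \eqref{eq:mainA}.

Next let $v$ be orthogonal to $\cF$ and in the domain of $\cL$.
Then $h=-\cL v$ is orthogonal to all polynomials of degree at most $r$, and $Gh=v$.
Proposition~\ref{prop:dual} gives $\ip{v}{Gv}\le c_2\|v\|^2/(r+1)$.
By the density argument used above, this holds for every $v\in L^2(p)$ orthogonal to $\cF$.
Take $v$ to be the residual of $f\in H^1(p)$ after projection on $\cF$. Then
\[
\|v\|^2=\ip{v}{f}=\ip{\nabla Gv}{\nabla f}\le\ip{v}{Gv}^{1/2}\|\nabla f\|\le\Big(\frac{c_2}{r+1}\Big)^{1/2}\|v\|\,\|\nabla f\|,
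\]
which proves \eqref{eq:mainB}.
\end{proof}

\section{Proof of Proposition \ref{prop:steep}}\label{app:steep}

\begin{proof}
Let $\Omega$ be the convex set $\{x\in\R^2:x_2\ge x_1+e^{x_1}\}$.
Suppose that a polynomial $\phi$ has zero normal derivative on $\partial\Omega$.
Then $\partial_2\phi=(1+x_2-x_1)\partial_1\phi$ on $\partial\Omega$.
This identity holds everywhere, because no non-zero polynomial vanishes on that transcendental curve.
It follows that $\phi$ is constant along the curve $x_1=x_2+2+e^{x_2}$, and so, for the same reason, $\phi$ is constant.
The quadratic form
\[
Q(\phi)=\int_{\partial\Omega}(\partial_n\phi)^2e^{-|x|^2/2},
\]
where the integral is in arc length, is therefore positive definite on $\cP^r$.

Let $\varrho$ be the distance to $\Omega$.
Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=\min(s,1)$ for $s\ge0$, and take
\[
p(x)\propto\exp\{-|x|^2/2-\chi(\beta\varrho(x))\}.
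\]
Outside $\Omega$ we have $|\nabla\varrho|=1$ and $0\preceq\nabla^2\varrho\preceq\varrho^{-1}\Id$.
Since $\chi'(s)\le s\chi''(s)$, A1 holds with $R=0$ and $\kappa=1+2\beta^2$.
By the Bochner formula,
\[
\beta^{-1}\|\cL\phi\|^2\ge\beta\int\chi''(\beta\varrho)(\nabla\varrho\cdot\nabla\phi)^2p\dd x .
\]
Using normal coordinates and dominated convergence, the right side tends to a fixed positive multiple of $Q(\phi)$ as $\beta\to\infty$.
As $\cP^r$ has finite dimension, $\|\nabla\phi\|^2\le C_r\beta^{-1}\|\cL\phi\|^2$ for all $\phi\in\cP^r$ and all large $\beta$.
For $f(x)=x_1$ we have $|\ip{f}{\cL\phi}|\le\|\nabla\phi\|$, and hence
\[
E_r(f)^2\ge\Var_p(x_1)-C_r/\beta .
\]
As $\beta\to\infty$, the right side tends to the variance of $x_1$ under the standard Gaussian conditioned on $\Omega$.
That variance is positive and does not depend on $r$.
\end{proof}

\section{Proof of Theorem \ref{thm:finite} and Corollary \ref{cor:rate}}\label{app:finite}

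We need a dimension-free moment bound for the control variates.

\begin{lemma}\label{lem:fourth}
Under A1, $\|\cL\phi\|_{L^4(p)}\le e^{2M\kappa r}\|\cL\phi\|$ for all $\phi\in\cP^r$.
\end{lemma}

\begin{proof}
We may take $r\ge1$.
All functions below grow at most polynomially, so integration by parts is justified.
The pointwise Bochner formula is
\begin{equation}\label{eq:bochner}
\nabla\phi\cdot\nabla\cL\phi=\tfrac12\cL|\nabla\phi|^2-|\nabla^2\phi|^2-\nabla\phi^\top(\nabla^2U)\nabla\phi .
\end{equation}
Integrating it gives $\|\cL\psi\|^2\le\|\nabla^2\psi\|^2+\kappa\|\nabla\psi\|^2$ for every polynomial $\psi$.
For $\psi$ of degree at most $j$, it follows by induction on $j$ that
\begin{equation}\label{eq:markov}
\|\cL\psi\|^2\le\kappa j\|\nabla\psi\|^2,\qquad\|\nabla\psi\|^2\le\kappa j\|\psi\|^2 .
\end{equation}
Indeed, the second inequality for $j-1$, applied to each $\partial_i\psi$, gives the first for $j$.
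The first then gives the second, because $\|\nabla\psi\|^2\le\|\psi\|\|\cL\psi\|$.

Let $Q\ge0$ be a non-zero polynomial of degree at most $2r$.
By Jensen's inequality, Lemma~\ref{lem:forms}(i) and \eqref{eq:markov},
\[
\|Q\|^2\log\frac{\|Q\|^2}{I(Q)^2}\le\Ent_p(Q^2)\le4M\kappa r\|Q\|^2 .
\]
Hence $\|Q\|\le e^{2M\kappa r}I(Q)$.

Put $v=\cL\phi$, $Q_1=|\nabla\phi|^2$ and $Q_2=|\nabla^2\phi|^2$.
Since $I(v^4)=-3I(v^2\,\nabla v\cdot\nabla\phi)$, the Cauchy--Schwarz inequality, \eqref{eq:bochner} and \eqref{eq:markov} give
\[
\|v\|_{L^4(p)}^2\le3\|\nabla v\cdot\nabla\phi\|\le3\{\kappa(r+1)\|Q_1\|+\|Q_2\|\}\le6\kappa r\,e^{2M\kappa r}\|\nabla\phi\|^2 ,
\]
where we used $I(Q_2)\le\kappa(r-1)I(Q_1)$.
Finally, $\|\nabla\phi\|^2=\ip{v}{Gv}\le M\|v\|^2$, and $6x\le e^{2x}$ for $x\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Write $\sQ$ for integration against $q$ and $\sQ_n$ for the average over the nodes.
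Make $\mathcal{S}=\cF\times\cH$ a separable Hilbert space with the norm
\[
\|(h,g)\|_{\mathcal S}^2=\sQ[(h+g)^2]+\lambda\|g\|_{\cH}^2 .
\]
Let $\psi(x)\in\mathcal S$ represent the functional $(h,g)\mapsto h(x)+g(x)$, and let $\Lambda$ be the operator whose quadratic form is $\lambda\|g\|_{\cH}^2$.
Then $\sQ[\psi\otimes\psi]+\Lambda=\Id$.
Put $\Gamma=\sQ_n[\psi\otimes\psi]+\Lambda$.

\medskip\noindent\emph{Step 1: the size of $\psi$.}
Let $\Psi=(\sQ\|\psi\|_{\mathcal S}^4)^{1/4}$.
Testing on $(1,0)$ shows that $\Psi\ge1$.
Let $e_1=1,e_2,\dots,e_m$ be an $L^2(p)$-orthonormal basis of $\cF$.
If $\|(h,g)\|_{\mathcal S}\le1$, then $g(x)^2\le k_0(x,x)/\lambda$.
Hence $\|g\|_{L^2(q)}\le B^{1/4}\lambda^{-1/2}$ and $\|h\|\le B^{1/2}(1+B^{1/4}\lambda^{-1/2})$.
Therefore
\[
\|\psi(x)\|_{\mathcal S}\le B^{1/2}(1+B^{1/4}\lambda^{-1/2})\Big\{\sum_je_j(x)^2\Big\}^{1/2}+\{k_0(x,x)/\lambda\}^{1/2}.
\]
Lemma~\ref{lem:fourth} and A2 give $\Psi\le2B(1+\lambda^{-1/2})m^{1/2}e^{2M\kappa r}$.
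By \eqref{eq:size},
\begin{equation}\label{eq:Psi}
54\,\Psi^3\le\delta\nu^{1/4}.
\end{equation}

\noindent\emph{Step 2: decomposition of the error.}
For $v\in L^2(q)$, the minimum defining $D_\lambda(v)$ is attained at $\theta_v=\sQ[\psi v]$.
With $\varepsilon_v=v-\ip{\theta_v}{\psi}_{\mathcal S}$ we have
\begin{equation}\label{eq:normal}
\sQ[\psi\varepsilon_v]=\Lambda\theta_v,\qquad D_\lambda(v)^2=\sQ[\varepsilon_v^2]+\ip{\theta_v}{\Lambda\theta_v}_{\mathcal S}.
\end{equation}
Let $w=p/q$.
Then $\theta_w$ represents the functional $(h,g)\mapsto I(h+g)=I(h)$, and $\|\theta_w\|_{\mathcal S}^2\le\sQ[w^2]\le B$.
Put $y=(\sQ_n-\sQ)[\psi\varepsilon_f]$.
If $\Gamma$ is invertible, then \eqref{eq:ridge} has the unique minimiser $\Gamma^{-1}\sQ_n[\psi f]=\theta_f+\Gamma^{-1}y$.
Since $I(f)=\ip{\theta_w}{\theta_f}_{\mathcal S}+\sQ[w\varepsilon_f]$,
\begin{equation}\label{eq:decomp}
\Ise(f)-I(f)=A+\ip{\theta_w}{(\Gamma^{-1}-\Id)y}_{\mathcal S},\qquad A=\ip{\theta_w}{y}_{\mathcal S}-\sQ[w\varepsilon_f].
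\end{equation}
Using $\ip{\theta_w}{\psi}_{\mathcal S}=w-\varepsilon_w$ and \eqref{eq:normal},
\[
A=(\sQ_n-\sQ)[w\varepsilon_f]-\sQ_n[\varepsilon_w\varepsilon_f]-\ip{\theta_w}{\Lambda\theta_f}_{\mathcal S}.
\]

\noindent\emph{Step 3: moment bounds.}
By A2, A3, \eqref{eq:normal} and the Cauchy--Schwarz inequality,
\[
\E|A|\le D_\lambda(f)\{B\nu^{-1/2}+D_\lambda(w)\}.
\]
Summing over an orthonormal basis extends A3 to functions with values in a separable Hilbert space.
Applied to $\psi\otimes\psi$ in the Hilbert--Schmidt norm, it gives
\[
\E\|\Gamma-\Id\|_{\mathrm{op}}\le\Psi^2\nu^{-1/2}.
\]
Split $\psi\varepsilon_f$ according to whether $\|\psi\|_{\mathcal S}\le\tau$, where $\tau=\Psi\nu^{1/4}$.
Apply A3 to the first part, and the triangle and Cauchy--Schwarz inequalities to the second, to obtain
\[
\E\|y\|_{\mathcal S}\le(\tau\nu^{-1/2}+2\Psi^2/\tau)D_\lambda(f)=3\Psi\nu^{-1/4}D_\lambda(f).
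\]
By Markov's inequality, with probability at least $1-\delta$ none of these three random variables exceeds its bound by more than the factor $3/\delta$.
On that event \eqref{eq:Psi} gives $\|\Gamma-\Id\|_{\mathrm{op}}\le1/2$.
So $\Gamma$ is invertible, and the last term of the error in \eqref{eq:decomp} is at most
\[
2B^{1/2}\|\Gamma-\Id\|_{\mathrm{op}}\|y\|_{\mathcal S}\le54B^{1/2}\delta^{-2}\Psi^3\nu^{-3/4}D_\lambda(f)\le\delta^{-1}B\nu^{-1/2}D_\lambda(f)
\]
in absolute value.
Adding the bound on $|A|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $L=\log\nu$, $a=\log(2+d/L)>1/2$ and $\bar r=c_0L/a$, with $c_0\le1/2$.
Then $r=\lfloor\bar r\rfloor\le2c_0L$.
If $r\ge1$, then $\log m\le r\log\{e(1+d/r)\}$, and the right side increases with $r$.
Since $1+d/\bar r\le e^{2a}/c_0$, we obtain
\[
\log m\le c_0L\{4+2\log(1/c_0)\},
\]
which also holds for $r=0$.
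For a sufficiently small $c_0=c_0(\kappa,R)$, therefore, $m^{1/2}e^{2M\kappa r}\le\nu^{1/48}$.
The right side of \eqref{eq:size} is then at most $\delta^{-4}(16B)^{12}\nu^{3/4}$, so \eqref{eq:size} holds for $\nu\ge\nu_0(B,\delta)$.
Finally, $r+1\ge\max(1,\bar r)\ge c_0\rho/2$.
Apply Theorem~\ref{thm:finite}, and use \eqref{eq:both} for $f$ and for $p/q$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use a random function of high degree whose values at the nodes are almost independent.
The scale $\log n/\log d$ of that degree is the one found for regression by \citet{Bizeul2025}.

\begin{proof}
Let $\vartheta\in(0,1)$ be a small absolute constant, fixed at the end, and put $L=\log(n^3/\vartheta)$.
Constants in $O(\cdot)$ are absolute and do not depend on $\vartheta$.
The constant $C$ in (ii) is chosen so that $d\ge C\log n$ implies $d\ge16L$.

\medskip\noindent\emph{Step 1: the case $d<16L$.}
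Only (i) is asserted here, and $\rho\gtrsim\log n$.
Choose $t$ so that $x_1>t$ has probability $1/(2n)$.
Then $0\le t\le(2\log n)^{1/2}$.
The function $f=(2n)^{1/2}(x_1-t)_+$ has $\|\nabla f\|=1$ and
\[
I(f)=(2n)^{-1/2}\,\E(x_1-t\mid x_1>t)\gtrsim n^{-1/2}(1+t)^{-1}\gtrsim(n\rho)^{-1/2}.
\]
With probability at least $1/2$ it vanishes at every node.
So, either for $f$ or for the zero function, the error is at least $I(f)/2$ with probability at least $1/4$.

\medskip\noindent\emph{Step 2: a random field.}
From now on $d\ge16L$.
Put $k=\lceil2L/\log(d/L)\rceil$, so that $k\le2L$ and $k\lesssim\rho$.
Write $\hat x=x/|x|$.
For independent $x,x'\sim p$,
\begin{equation}\label{eq:mu}
\mu:=\E(\hat x\cdot\hat x')^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\le\Big(\frac{4L}{d}\Big)^k\le\Big(\frac Ld\Big)^{k/2}\le\frac{\vartheta}{n^3}.
\end{equation}
Let $\Xi$ be a tensor of order $2k$ with independent standard normal entries, and let $Y(x)=\Xi\cdot\hat x^{\otimes2k}$.
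This Gaussian field has covariance $(\hat x\cdot\hat x')^{2k}\ge0$, and $\E|\nabla Y(x)|^2=2k(d-1)/|x|^2$.
Its paths lie in $H^1(p)$, and $\E\|\nabla Y\|^2=2k(d-1)/(d-2)\le3k$.
Hence
\begin{equation}\label{eq:good}
\|\nabla Y\|\le10k^{1/2}\qquad\text{with probability at least }0.97 .
\end{equation}
If $\chi$ is $C^1$ with $|\chi'|\le1$, then the gradient of $\Xi\mapsto I(\chi\circ Y)$ is $\int\chi'(Y(x))\hat x^{\otimes2k}p(x)\dd x$, whose squared norm is at most $\mu$.
Thus $I(\chi\circ Y)$ is a $\mu^{1/2}$-Lipschitz function of $\Xi$, and its variance is at most $\mu$.

\medskip\noindent\emph{Step 3: the law of the data.}
Let $g$ be a probability density with respect to $\mathcal N(0,1)$, with $1/2\le g\le3/2$ and $|g'|\le1$.
Given $\Xi$, draw the nodes from $q=p\,(g\circ Y)/Z$, where $Z=I(g\circ Y)$.
Let $\mathbb P$ be the resulting law of the pairs $(x^{(i)},Y(x^{(i)}))$, averaged over $\Xi$.
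Let $\mathbb Q$ be the law of pairs $(x^{(i)},y_i)$ in which all variables are independent, $x^{(i)}\sim p$ and $y_i\sim g\cdot\mathcal N(0,1)$.
We claim that the total variation distance between $\mathbb P$ and $\mathbb Q$ is $O(\vartheta^{1/2})$.

Let $\tilde{\mathbb P}$ be the measure obtained by omitting the factor $Z^{-n}$ from the definition of $\mathbb P$.
We have $\E Z=1$, so $\E Z^n\ge1$.
By Gaussian concentration, $\E Z^{2n}\le\E\,e^{2n(Z-1)}\le e^{2n^2\mu}$.
The total mass of $|\tilde{\mathbb P}-\mathbb P|$ is therefore at most
\[
\E|Z^n-1|\le(e^{2n^2\mu}-1)^{1/2}=O(\vartheta^{1/2}).
\]
Let $\Sigma$ be the covariance matrix of $Y$ at the nodes, and let $\Delta=\sum_{i\ne j}\Sigma_{ij}$, so that $\|\Sigma-\Id\|_{\mathrm{op}}\le\Delta$.
On $\{\Delta\le1/2\}$, the density of $\tilde{\mathbb P}$ with respect to $\mathbb Q$ is
\[
(\det\Sigma)^{-1/2}\exp\{-\tfrac12y^\top(\Sigma^{-1}-\Id)y\}\ge1-\Delta|y|^2 ,
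\]
because $\det\Sigma\le1$.
So the positive part of $\mathbb Q-\tilde{\mathbb P}$ has mass at most
\[
\E_{\mathbb Q}\{\Delta(2+|y|^2)\}\le n^2\mu(2+3n/2)=O(\vartheta).
\]
This proves the claim.

\medskip\noindent\emph{Step 4: two hypotheses.}
Let $\epsilon=1/(10k^{1/2})$.
Each pair $(g,\chi)$ as above defines a prior on $(q,f)$, through $f=\epsilon\,\chi\circ Y$.
On the event \eqref{eq:good}, $\|\nabla f\|\le1$.

For (i), take $g=1$, and take $\chi(y)=y$ or $\chi(y)=y+\frac12n^{-1/2}$.
Under $\mathbb Q$, the two laws of the data are at total variation distance $2\Phi(1/4)-1<0.2$, where $\Phi$ is the standard normal distribution function.
The two prior means of $I(f)$ differ by $\gamma=\frac12\epsilon n^{-1/2}\gtrsim(n\rho)^{-1/2}$.

For (ii) we may assume that $b\ge(k/n)^{1/2}$, since otherwise $b/\rho\lesssim(n\rho)^{-1/2}$ and (i) suffices.
Put $\eta=b/(60k^{1/2})$, and take
\[
(g,\chi)=(1,\Phi)\qquad\text{or}\qquad(g,\chi)=\big(1+\eta(2\Phi-1),\ \Phi-\eta\Phi(1-\Phi)\big).
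\]
In each case $\chi$ is the distribution function of $g\cdot\mathcal N(0,1)$, so under $\mathbb Q$ the two laws of the data coincide.
Also $p/q=Z/(g\circ Y)$ lies in $[1/3,3]$, and $|\nabla(p/q)|\le6\eta|\nabla Y|$ because $|g'|\le\eta$.
Thus $\|\nabla(p/q)\|\le b$ on the event \eqref{eq:good}.
The two prior means of $I(f)$ differ by $\gamma=\epsilon\eta/6\gtrsim b/\rho$.

In both cases $\gamma\ge\epsilon n^{-1/2}/360$.
By Step~3, the two actual laws of the data are at total variation distance at most $0.2+O(\vartheta^{1/2})$.
Under one of the two priors, therefore, $\hat I$ differs from the prior mean of $I(f)$ by at least $\gamma/2$ with probability at least $0.4-O(\vartheta^{1/2})$.
By Step~2 and Chebyshev's inequality, $I(f)$ is within $\gamma/4$ of that mean, except with probability $16\epsilon^2\mu/\gamma^2=O(\vartheta)$.
Hence \eqref{eq:good} and $|\hat I-I(f)|\ge\gamma/4$ hold together with probability at least $0.37-O(\vartheta^{1/2})$.
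Fix $\vartheta$ so that this exceeds $1/4$.
Then some value of $\Xi$ that satisfies \eqref{eq:good} gives the required $f$ and $q$.
\end{proof}

\end{document}
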